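# A Short Proof of the Asymptotic Optimality of Likelihood Based Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laan, Dudoit and Keles (2003) showed that the density estimator chosen by cross-validated likelihood is asymptotically as close to the true density, in Kullback-Leibler divergence, as the best of the candidates. We give a short, self-contained proof of their finite sample inequality and of both of its asymptotic implications. The proof compares the candidates with each other rather than with the true density. It consists of one inequality in a single real variable and one application of Jensen's inequality, and it uses no concentration inequality, variance bound, Hellinger distance or integration of tails. It also needs no bound on the true density, and it reduces the dependence of the remainder on the bounds for the candidates from linear to logarithmic.

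## 1 Introduction

Choosing a bandwidth, a number of mixture components or a set of covariates amounts to choosing one of several density estimators. Suppose that $X_1,\ldots,X_n$ are i.i.d. with distribution $P$ and $\mu$-density $f$, and that estimators $f_k(\cdot\mid P_n)$, $k=1,\ldots,K(n)$, are available. Writing $Q\varphi=\int\varphi\,dQ$, we measure the error of a density $g$ by the Kullback-Leibler divergence

$$D(g)=P\log(f/g).$$

It is nonnegative, because $P\log(g/f)\le P(g/f)-1\le0$.

Van der Laan, Dudoit & Keles (2003, Theorem 1) proved that, for candidates bounded away from zero and infinity, cross-validated likelihood attains the smallest divergence up to a factor $1+2\delta$ and a remainder logarithmic in $K(n)$. Their result parallels one of Györfi et al. (2002) for regression. Their proof splits the error into two shifted empirical processes and bounds the variance of $\log(f/f_k)$ by its mean, by way of the Hellinger distance. It then applies Bernstein's inequality, linearizes the exponent, and integrates the tail with an optimized cutoff. Van der Vaart, Dudoit & van der Laan (2006) extend the approach to general loss functions. For a single split, Blanchard & Massart (2006) and Mitchell & van de Geer (2009) work with differences between the losses of two candidates. These arguments also rest on Bernstein's inequality and on a variance condition that has to be verified separately.

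A second line of work bounds powers of likelihood ratios directly (Barron & Cover (1991), Zhang (2006)). Its basic bounds control a Hellinger or Rényi divergence of the selected density, which is weaker than $D$. The probabilistic step below is the standard device of that literature; compare Zhang (2006, Theorem 2.1). Evaluating the risk at the midpoint of two candidates is also a known idea (Bartlett, Jordan & McAuliffe (2006), Mitchell & van de Geer (2009)). Mehta (2017) and Vijaykumar (2021) give variance and curvature bounds that apply to the logarithmic loss, with constants linear in its range. The latter also sums exponential moments over pairs, after symmetrization. Compton et al. (2026, Lemma 2) present a bound that, like ours, restricts only the ratios between candidates, but for a mixture of the candidates rather than for the cross-validation selector.

The contribution of this article is Lemma 1, which we have not found in earlier work, and the proof it makes possible. The lemma bounds a small moment of the ratio of two densities directly by their two divergences, with the coefficients that the theorem requires.

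## 2 Method and Results

### 2.1 Framework

We keep the notation of van der Laan et al. (2003). The split $S_n\in\{0,1\}^n$ is random and independent of the data. It has exactly $np$ entries equal to one, where $p\in(0,1)$ may depend on $n$, and its law is otherwise arbitrary. The observations with $S_n(i)=1$ are used for validation and have empirical distribution $P^1_{n,S_n}$. The others are used for training and have empirical distribution $P^0_{n,S_n}$. The symbol $E_{S_n}$ denotes the average over splits with the data held fixed. Abbreviate

$$g_k=f_k(\cdot\mid P^0_{n,S_n}),$$

and define

$$\hat\theta_{n(1-p)}(k)=-E_{S_n}P^1_{n,S_n}\log g_k,\qquad \tilde\theta_{n(1-p)}(k)=-E_{S_n}P\log g_k,\qquad \theta_{opt}=-P\log f.$$

The cross-validation selector $\hat k$ minimizes $\hat\theta_{n(1-p)}$, and the benchmark $\tilde k$ minimizes $\tilde\theta_{n(1-p)}$. Both depend on the data but not on the realized split. We compare them through

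$$\Delta_n(k)=\tilde\theta_{n(1-p)}(k)-\theta_{opt}=E_{S_n}D(g_k),$$

which satisfies $0\le\Delta_n(\tilde k)\le\Delta_n(\hat k)$.

Under the hypothesis of Theorem 1, $P\log g_k$ is bounded. Hence either $\theta_{opt}$ and all $D(g_k)$ are finite, or $\theta_{opt}=-\infty$. In the second case the finite sample inequality reads $\infty\le\infty$ and the ratios below are undefined, so we take $\theta_{opt}$ to be finite.

**Example 1 (Regression)** Let $X=(Y,Z)$. A conditional density of $Y$ given $Z$ with respect to a measure $\nu$ is a density with respect to $\mu=\nu\otimes P_Z$, and computing $\hat k$ does not require knowledge of $P_Z$. The framework therefore includes selection among conditional densities, as in logistic regression.

**Example 2 (A peaked true density)** On $[0,1]$ take the candidate $g\equiv1$ and the true density $f=\frac12+\frac N2 1_{[0,1/N]}$. As $N\to\infty$, the variable $\log(f/g)(X)$ has mean asymptotic to $\frac12\log N$ and variance asymptotic to $\frac14\log^2N$. Thus bounds on the candidates alone do not bound this variance by a multiple of the mean. Lemma 2 of van der Laan et al. (2003) tacitly uses a bound on $f$ as well. The proof below does not, and so it establishes their theorem under the hypothesis they state.

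### 2.2 The finite sample inequality and its implications

As in the original, the bounds on the candidates are applied to the estimators fitted on the training samples. Below, $X\sim P$ is independent of the data and of the split.

**Theorem 1** *Let $0<\epsilon<L<\infty$, and assume that $\epsilon<g_k(X)<L$ a.s. for every $k$. Put $M_1=2\log(L/\epsilon)$. For every $\delta>0$,*

$$E\Delta_n(\hat k)\le(1+2\delta)E\Delta_n(\tilde k)+C_\delta\frac{\log K(n)}{np},\qquad C_\delta=\frac{2(1+\delta)^2(2+M_1)}{\delta}.\tag{1}$$

*Moreover, as $n\to\infty$,*

$$\frac{\log K(n)}{np\,E\Delta_n(\tilde k)}\to0\quad\text{implies}\quad\frac{E\Delta_n(\hat k)}{E\Delta_n(\tilde k)}\to1,\tag{2}$$

*and*

$$\frac{\log K(n)}{np\,\Delta_n(\tilde k)}\overset{P}{\to}0\quad\text{implies}\quad\frac{\Delta_n(\hat k)}{\Delta_n(\tilde k)}\overset{P}{\to}1.\tag{3}$$

The original theorem is the same statement with the remainder

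$$2c\,\frac{1+\log K(n)}{np},\qquad c=2(1+\delta)^2\Big(\frac{M_1}3+\frac{M_2}\delta\Big),\qquad M_2=\frac{4L}\epsilon.$$

Since $2+M_1=2\{1+\log(L/\epsilon)\}\le M_2/2$, we have $C_\delta\le c/2$. So (1) implies the original inequality for all values of the parameters.

**Proof.** Set $t=\delta/(1+\delta)$ and $\lambda=t/(2+M_1)$, and let

$$W=\max_{j,k}\Big\{\lambda P^1_{n,S_n}\log(g_k/g_j)-\log P(g_k/g_j)^\lambda\Big\}.$$

The terms with $j=k$ vanish, so $W\ge0$. Bounding a maximum by a sum gives

$$e^{npW}\le\sum_{j,k}\ \prod_{i:S_n(i)=1}\frac{(g_k/g_j)^\lambda(X_i)}{P(g_k/g_j)^\lambda}.$$

Given the split and the training sample, the factors in each product are independent with mean one. Therefore $Ee^{npW}\le K(n)^2$, and Jensen's inequality yields

$$EW\le\frac{2\log K(n)}{np}.\tag{4}$$

The following deterministic lemma relates $W$ to the divergences.

**Lemma 1** *Let $g,h$ be densities with $D(g),D(h)<\infty$ and $|\log(g/h)|\le M_1/2$ $P$-a.s. For $0<t<1$ and $\lambda=t/(2+M_1)$,*

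$$\log P(g/h)^\lambda\le\lambda\big\{(1+t)D(h)-(1-t)D(g)\big\}.$$

**Proof of Lemma.** We claim that

$$\frac{e^{\lambda w}-1}{\lambda}-w\le2t\log\cosh(w/2)\qquad\text{for }|w|\le M_1/2.\tag{5}$$

Both sides vanish at zero. Their derivatives, $e^{\lambda w}-1$ and $t\tanh(w/2)$, have the sign of $w$, so it suffices to compare these in absolute value. With $u=|w|$,

$$|e^{\lambda w}-1|\le e^{\lambda u}-1\le\frac{\lambda u}{1-\lambda u}\le\frac{tu}{2+u}\le t\,\frac{e^u-1}{e^u+1}=t\,|\tanh(w/2)|.$$

The second inequality uses $e^{-\lambda u}\ge1-\lambda u>0$, the third uses $M_1-tu\ge u$, and the fourth uses $u\le e^u-1$. This proves (5).

Now take $w=\log(g/h)$. Then $\cosh^2(w/2)=q^2/(gh)$, where $q=(g+h)/2$. Integrating (5) with respect to $P$ gives

$$\frac{P(g/h)^\lambda-1}{\lambda}\le D(h)-D(g)+t\big\{D(g)+D(h)-2D(q)\big\}.$$

As $q$ is a density, $D(q)\ge0$. The lemma follows from $\log x\le x-1$. □

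By the lemma and the definition of $W$, almost surely, for all $j$ and $k$,

$$(1-t)D(g_k)-(1+t)D(g_j)+P^1_{n,S_n}\log(g_k/g_j)\le W/\lambda.$$

Average over $S_n$, and then take $k=\hat k$ and $j=\tilde k$. The third term becomes $\hat\theta_{n(1-p)}(\tilde k)-\hat\theta_{n(1-p)}(\hat k)\ge0$ and can be dropped. Multiplying by $1/(1-t)=1+\delta$ leaves

$$\Delta_n(\hat k)\le(1+2\delta)\Delta_n(\tilde k)+\tfrac12C_\delta\,E_{S_n}W.\tag{6}$$

Taking expectations and using (4) proves (1).

Both ratios in the conclusions of (2) and (3) are at least one. Under the condition in (2), inequality (1) bounds the first by $1+2\delta+o(1)$. Since $W\ge0$, Markov's inequality and (4) give $E_{S_n}W=O_P(\log K(n)/(np))$. Under the condition in (3), inequality (6) therefore bounds the second by $1+2\delta+o_P(1)$. As $\delta>0$ is arbitrary, both ratios tend to one. □

### 2.3 Optimality relative to the full sample

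The benchmark in Theorem 1 is trained on $n(1-p)$ observations. The passage to the full sample benchmark $\Delta_n^*=\min_kD(f_k(\cdot\mid P_n))$ is the same as in the first assertion of Corollary 1 of van der Laan et al. (2003).

**Corollary 1** *Assume the hypothesis of Theorem 1 and the condition in (3). If $\Delta_n^*/\Delta_n(\tilde k)\to1$ in probability, then $\Delta_n(\hat k)/\Delta_n^*\to1$ in probability.*

**Proof of Corollary.** Divide $\Delta_n(\hat k)/\Delta_n(\tilde k)$ by $\Delta_n^*/\Delta_n(\tilde k)$. Both tend to one in probability. □

## 3 Discussion

The earlier proofs can be shortened by working with moment generating functions in place of tail probabilities. Even then they need two separate estimates: one of an exponential moment by a variance, and one of the variance by the divergence. Inequality (5) replaces both, because the integral of its right side is exactly a linear combination of three divergences. Taking the maximum over pairs handles the data dependence of $\hat k$ and $\tilde k$ together, so one nonnegative remainder replaces two signed ones. The true density enters only through $D(q)\ge0$, which is why it need not be bounded.

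The proof also yields two extensions. First, it uses the bounds $\epsilon$ and $L$ only to ensure finiteness and $|\log(g_k/g_j)|\le M_1/2$. It therefore applies to any candidates with finite risks and uniformly bounded ratios. Second, convexity gives $E\exp(np\,E_{S_n}W)\le K(n)^2$. By (6) and Markov's inequality, for every $x>0$ and every law of the split,

$$\Delta_n(\hat k)\le(1+2\delta)\Delta_n(\tilde k)+C_\delta\,\frac{\log K(n)+x/2}{np}$$

with probability at least $1-e^{-x}$. As with the original theorem, the remainder is governed by the validation size $np$, so the result does not establish optimality of leave-one-out cross-validation.
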